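\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\pth}{\operatorname{path}}
\newcommand{\inte}{\operatorname{int}}

\title{The Cost of Replacing Spatial Branching\\ by Decision-Diagram-Free Cuts}
\author{Claude}
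\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cuts derived from convex forbidden regions, one constraint at a time, are known to solve bounded mixed-integer nonlinear programs (MINLPs) in the limit without branching. We determine how many such cuts it takes to replace a spatial branch-and-bound tree. For trees with $N$ leaves that remain valid under a tolerance $\varepsilon\le 1/256$, the worst-case number is
\[
(N/\varepsilon)^{\Theta\left(1+\frac{\log N}{\log\log(N/\varepsilon)}\right)}.
\]
At a fixed tolerance this is $N^{\Theta(\log N/\log\log N)}$. Cuts therefore simulate spatial branching quasi-polynomially, but not polynomially. The upper bound does not depend on the dimension and allows branching on arbitrary hyperplanes. When the tree branches on variables and prunes with interval decision diagrams, decision-diagram-free boxes suffice, and the partition underlying the diagrams supplies the tolerance. The lower bound holds for diagrams of width two and for all cuts that are valid for the current relaxation together with a single constraint. Both bounds follow from a two-way correspondence between cut sequences and convex piecewise linear functions whose pieces identify the leaves of the tree.
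\end{abstract}

\noindent\textbf{Key words:} Decision diagrams; Mixed-integer nonlinear programs; $S$-free sets; Cutting planes; Spatial branch-and-bound; Proof complexity.

\section{Introduction}

A global solver has two ways to remove an infeasible point from a relaxation. It can split the domain, or it can add a cut derived from a convex region that contains no feasible point. The second idea goes back to Tuy \cite{tuy} and Balas \cite{balas71}. Qiu and Davarnia \cite{qd} recently made it available for general bounded MINLPs. They relax each constraint by an interval decision diagram (IDD) and read forbidden regions, called DD-free sets, from the diagram. They prove that the resulting cut closures converge to the convex hull of the points accepted by all the diagrams, even though each cut consults only one diagram.

In the limit, then, cuts make spatial branching unnecessary. Convergence leaves open how much is lost by doing without it. If an instance has a small branch-and-bound (B\&B) tree, does it also have a short proof by cuts at the root? For 0/1 programs the answer is yes. The known arguments in integer programming work on faces of the relaxation, and they do not apply when a continuous variable is split in the interior of its range.

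In this paper, we answer the question up to a constant factor in the exponent. Let
\begin{equation}\label{eq:Phi}
L=\log(N/\varepsilon),\qquad \Phi(N,\varepsilon)=L\Bigl(1+\frac{\log N}{\log L}\Bigr).
\end{equation}
Every B\&B proof with $N$ leaves and tolerance $\varepsilon$ can be replaced by $2^{O(\Phi)}/\delta$ DD-free cuts, where $\delta$ is the fraction of the root gap left open (Theorem~\ref{thm:upper}). For all $N\ge4$ and $\varepsilon\le1/256$, some such proof of infeasibility cannot be replaced by fewer than $2^{\Omega(\Phi)}$ cuts (Theorem~\ref{thm:lower}).

\subsection{Review of Relevant Work}

Convergence without branching was established for variable disjunctions in general mixed-integer programs by Owen and Mehrotra \cite{om}, for balls obtained from a distance oracle by Bienstock et al.\ \cite{bcm}, and for DD-free sets in \cite[Section~4.2]{qd}. These results do not compare the number of cuts with the size of a tree.

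Such comparisons have been made in integer programming. Dash \cite{dash} showed that lift-and-project cuts simulate branching on 0/1 variables, and Basu et al.\ \cite{bcdj} extended this to convex 0/1 problems. The latter authors also showed that the simulation fails for general integer variables. In their examples the tree has constant size, while the number of cuts is infinite for an exact proof, or at least linear in the magnitude of the data. Some tolerance must therefore enter any general simulation. Building on Dadush and Tiwari \cite{dt}, Fleming et al.\ \cite{fgi} proved that Chv\'atal--Gomory cuts quasi-polynomially simulate branching on integer disjunctions with bounded coefficients. Their argument refutes one face at a time and uses integrality to advance to the next lattice hyperplane. We are not aware of an earlier dimension-free simulation of branching on continuous variables, or of a superpolynomial lower bound for such a simulation at a fixed tolerance.

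Several of our ingredients have precedents. Following the larger child and charging the other edges to a decrease in subtree size is the heavy-path method \cite{st}. Lowering a bound on an auxiliary function round by round is used for split rank in \cite{bn}. A cut sequence is a linear decision list in the sense of \cite{tv,cmms}. The lower bounds in those papers use the absence of large monochromatic rectangles, so they cannot separate lists from small trees that branch on variables. Finally, the trade-off in Section~\ref{sec:comb} is a piecewise linear analogue of the degree--weight trade-off for decision lists due to Beigel \cite{beigel} and Klivans and Servedio \cite{ks}, although its proof is different.

\subsection{Contributions}

\paragraph{Contributions to the MINLP literature}
We determine the worst-case cost of eliminating spatial branching, jointly in the size of the tree and the tolerance. The simulation needs no assumption on the constraint sets beyond compactness, and its cuts are valid for all feasible points. The lower bound covers concavity cuts, intersection cuts and disjunctive cuts from any $S$-free set of an individual constraint, under any selection rule.

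\paragraph{Contributions to the DD literature}
We show that the box-maximal DD-free sets of \cite{qd} already attain the optimal bound for trees that branch on variables and prune with IDDs. No richer family of DD-free sets improves the order of the exponent in the worst case. We also observe that the analogous simulation fails for the joint diagram of several constraints, which can be exponentially stronger than cuts from the individual diagrams.

\medskip
Section~\ref{sec:prelim} defines the two kinds of proof. Section~\ref{sec:sel} introduces selectors and relates them to cut sequences. Section~\ref{sec:upper} proves the simulation, and Section~\ref{sec:lower} proves that it is optimal. Section~\ref{sec:conc} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$. Logarithms are to base two unless written $\ln$, and all implied constants are absolute. A set is \emph{symmetric} if it equals its negative. Whenever \eqref{eq:Phi} is used, $N\ge2$ and $0<\varepsilon\le1/2$, so that $L\ge2$.

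A \emph{tree} $\cT$ is a finite rooted tree in which every internal node has two children. Its set of internal nodes is $V$, and $\cZ=[-1,1]^V$. For $z\in\R^V$, the two edges leaving $v\in V$ carry the \emph{literals} $z_v$ and $-z_v$. The literal on edge $e$ is denoted by $z_e$, and $\pth(\lambda)$ is the set of edges between the root and the leaf $\lambda$.

\subsection{Problem Formulation}

An IDD $\mathtt{D}$ is a layered acyclic graph with one arc layer per variable and a compact interval on each arc. Each root--terminal path defines a box, and $\operatorname{Sol}(\mathtt{D})$ is the union of these boxes. The width of $\mathtt{D}$ is the largest number of nodes in a layer. A convex set is \emph{DD-free} for $\mathtt{D}$ if its interior misses $\operatorname{Sol}(\mathtt{D})$. As in \cite{qd}, we consider
\[
\max\Bigl\{c^\top x:\ x\in\cP\cap\bigcap_{k\in K}\cS^k\Bigr\},\qquad \cS^k=\operatorname{Sol}(\mathtt{D}^k),
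\]
where $\cP$ is a nonempty polytope and $\mathtt{D}^k$ relaxes the $k$-th constraint. The task is to prove a bound $c^\top x\le\zeta$. We assume that the \emph{root gap} $\Gamma=\max_{x\in\cP}c^\top x-\zeta$ is positive. Proving infeasibility is the case $c=0$, $\zeta=-1$.

\subsection{Cut Sequences and Branching Proofs}

\begin{definition}[Cuts]
Let $\cQ$ be a polytope. A linear inequality is a \emph{DD-free cut} for $\cQ$ if it is valid for $\cQ\setminus\inte(\cC)$, where $\cC$ is DD-free for some $\mathtt{D}^k$. It is a \emph{single-constraint cut} if it is valid for $\cQ\cap\cS^k$ for some $k$. In a \emph{sequence} of cuts, each inequality is a cut for the intersection of $\cP$ with all earlier inequalities.
\end{definition}

DD-free cuts are the inequalities from which the closures in \cite{qd} are built, and they include the intersection cuts derived there. Every DD-free cut is a single-constraint cut. We prove the upper bound for the former class and the lower bound for the latter.

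\begin{definition}[Branching proof]
A \emph{branching proof} of $c^\top x\le\zeta$ with \emph{tolerance} $\varepsilon$ consists of a tree $\cT$ and an affine map $x\mapsto z(x)$ from $\cP$ to $\cZ$ such that, for every leaf $\lambda$, the set
\begin{equation}\label{eq:leaf}
\{x\in\cP:\ c^\top x>\zeta,\ \ z_e(x)\ge-\varepsilon\ \ \forall e\in\pth(\lambda)\}
\end{equation}
is disjoint from some $\cS^k$.
\end{definition}

Node $v$ thus branches on the sign of $z_v(x)$, and every leaf must remain pruned when the scaled branching inequalities are relaxed by $\varepsilon$. A leaf is pruned by its linear programming bound when \eqref{eq:leaf} is empty. A locally valid cut can be written as a branching with a leaf on the discarded side, so the definition also covers branch-and-cut.

\section{Selectors}\label{sec:sel}

In this section, we reduce the comparison between cuts and branching to a question about convex functions that involves only the shape of the tree.

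Let $\cF$ be a finite indexed family of affine functions on $\cZ$, and let $f=\max_{\ell\in\cF}\ell$. A member $\ell$ is \emph{active} at $z$ if $\ell(z)=f(z)$, and \emph{nearly active} if $\ell(z)\ge f(z)-1$. The \emph{size} of $\cF$ is $|\cF|$, and its \emph{range} is $\max_{\cZ}f-\min_{\cZ}f$.

\begin{definition}[Selector]
An \emph{$\varepsilon$-selector} for $\cT$ is such a family, with a leaf $\lambda(\ell)$ attached to each member, that satisfies
\begin{equation}\label{eq:sel}
\ell\text{ is nearly active at }z\in\cZ\quad\Longrightarrow\quad z_e\ge-\varepsilon\ \ \forall e\in\pth(\lambda(\ell)).
\end{equation}
\end{definition}

\subsection{From Selectors to Cuts}

The first proposition obtains cuts by sweeping through the sublevel sets of a tilted selector.

\begin{proposition}\label{prop:sweep}
Consider a branching proof of $c^\top x\le\zeta$ with tolerance $\varepsilon$ whose tree has an $\varepsilon$-selector of size $T$ and range at most an integer $R$. For every $\delta\in(0,1)$, a sequence of at most $T\lceil(R+1)/\delta\rceil$ DD-free cuts yields a polytope on which $c^\top x\le\zeta+\delta\Gamma$. Each cut removes only points of one of the sets \eqref{eq:leaf}.
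\end{proposition}

\begin{proof}
Add a constant so that $0\le f\le R$ on $\cZ$. Set $\Lambda=\lceil(R+1)/\delta\rceil$ and $\psi(x)=\Lambda(c^\top x-\zeta)/\Gamma$, and let
\[
\cP(s)=\{x\in\cP: f(z(x))+\psi(x)\le s\}.
\]
Then $\cP(R+\Lambda)=\cP$. For $s=R+\Lambda,\dots,R+2$, we pass from $\cP(s)$ to $\cP(s-1)$ by adding the $T$ inequalities $\ell(z(x))+\psi(x)\le s-1$.

Fix one of them and let $\mathcal H=\{x\in\cP(s):\ell(z(x))+\psi(x)\ge s-1\}$. For $x\in\mathcal H$, the member $\ell$ is nearly active at $z(x)$, and $\psi(x)\ge s-1-R>0$. Hence $\mathcal H$ lies in the set \eqref{eq:leaf} of $\lambda(\ell)$ and misses some $\cS^k$. Both $\mathcal H$ and $\cS^k$ are compact, so a small convex neighborhood $\cC$ of $\mathcal H$ is DD-free. The inequality is valid for $\cP(s)\setminus\inte(\cC)$, and so it is a DD-free cut. Finally, $\psi\le R+1$ on $\cP(R+1)$, which gives the bound.
\end{proof}

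\subsection{From Cuts to Selectors}

For the converse, we associate an instance with each tree $\cT$. Let $\cT^+$ consist of a new root with variable $y$ and two copies of $\cT$ with variables $w$ and $w'$. The edge with literal $y$ leads to the first copy. The instance $\mathcal I(\cT,\varepsilon)$ has continuous variables $x=(y,w,w')$, initial polytope $\cB=[-1,1]^{1+2|V|}$, and one constraint for each leaf $\lambda$ of $\cT^+$:
\[
\cS^\lambda=\Bigl\{x\in\cB:\ \min_{e\in\pth(\lambda)}x_e\le-2\varepsilon\Bigr\}.
\]
These constraints are reverse convex. Each is represented exactly by an IDD of width at most two with labels $[-1,-2\varepsilon]$, $[-2\varepsilon,2\varepsilon]$ and $[2\varepsilon,1]$, whose state records whether some label so far forces the constraint to hold. Branching at zero according to $\cT^+$ proves infeasibility with tolerance $\varepsilon$.

\begin{proposition}\label{prop:converse}
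Let $\varepsilon\le1/16$. If a sequence of $T$ single-constraint cuts makes the relaxation of $\mathcal I(\cT,\varepsilon)$ empty, then $\cT$ has a $16\varepsilon$-selector of size at most $T$ and range at most $6T$.
\end{proposition}

\begin{proof}
Let the $t$-th cut be $\ell_t(x)\le0$, derived from $\cS^{\lambda_t}$. For $x\in\cB$, validity gives
\begin{equation}\label{eq:first}
\ell_t(x)>0\ \text{ and }\ \ell_r(x)\le0\ \ \forall r<t\quad\Longrightarrow\quad x_e>-2\varepsilon\ \ \forall e\in\pth(\lambda_t).
\end{equation}
Let $t^*$ be the first index for which $\ell_{t^*}(x)=b+a^\top x$ is positive somewhere on $\frac18\cB$. Then $b>-\|a\|_1/8$. The numbers $\|a_{w'}\|_1+\max\{a_y,0\}$ and $\|a_w\|_1+\max\{-a_y,0\}$ sum to $\|a\|_1$. By the symmetry of the instance, we may assume that the first is at least $\|a\|_1/2$. There is then a vector $d$ with entries in $\{0,\pm1\}$ such that $d_y\ge0$, $d_w=0$ and $a^\top d\ge\|a\|_1/2$. Define
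\[
x(z,s)=\bigl(\tfrac18,\tfrac18z,0\bigr)+sd\in\cB,\qquad z\in\cZ,\quad 0\le s\le\tfrac78 .
\]
We have $\ell_{t^*}(x(z,s))>(s/2-1/4)\|a\|_1\ge0$ whenever $s\ge1/2$. Put $h_{t^*}\equiv1/2$.

For $t<t^*$, we have $\ell_t(x(z,0))\le0$ on $\cZ$. Discard $t$ if $\ell_t$ is nonincreasing along $d$, since it is then nonpositive at every $x(z,s)$. For each remaining $t<t^*$, there is an affine function $h_t\ge0$ on $\cZ$ such that $\ell_t(x(z,s))>0$ exactly when $s>h_t(z)$.

Consider the family $\phi_t=-8Th_t-2t$, indexed by the remaining $t\le t^*$. Its maximum is at most $0$ and at least $\phi_{t^*}\ge-6T$. Suppose that $\phi_t$ is nearly active at $z$. Comparison with $\phi_r$ gives $h_r(z)>h_t(z)$ for all remaining $r<t$. Comparison with $\phi_{t^*}$ gives $h_t(z)\le3/4$. Hence \eqref{eq:first} applies to $x(z,s)$ for $s$ slightly larger than $h_t(z)$. This point has $y\ge1/8\ge2\varepsilon$, so $\lambda_t$ belongs to the first copy of $\cT$. Since $w=z/8$, we have $z_e>-16\varepsilon$ along the path to $\lambda_t$ in that copy. Attach $\lambda_t$ to $\phi_t$, and attach arbitrary leaves to members that are never nearly active.
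\end{proof}

\subsection{Illustrative Example}

The \emph{comb} of length $n$ has internal nodes $1,\dots,n$. At node $i$, the edge with literal $z_i$ leads to leaf $i$. The other edge leads to node $i+1$, or to leaf $n+1$ if $i=n$. A selector must find the first coordinate that is approximately positive.

One $\varepsilon$-selector attaches leaf $i$ to $(2/\varepsilon)^{n+1-i}z_i$ and leaf $n+1$ to the zero function. It has size $n+1$ and exponential range. Another consists of the functions $\varepsilon^{-1}\sum_{i\in I}z_i$ for $I\subseteq[n]$, with leaf $\min(I\cup\{n+1\})$. It has range $n/\varepsilon$ and exponential size. By Propositions~\ref{prop:sweep} and~\ref{prop:converse}, what matters is how small both quantities can be at once. For $\varepsilon=1/16$, we will see that the answer is $n^{\Theta(\log n/\log\log n)}$.

\section{Simulating Branching by Cuts}\label{sec:upper}

In this section, we construct an efficient selector for every tree. We fix a tree with $N$ leaves and a tolerance $\varepsilon$, and we set $\tau=\varepsilon/(4N)$.

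\subsection{Composition of Tests}

A \emph{test} is a finite family of affine functions on $\cZ$. Its \emph{cost} is the larger of its size and its range plus one. A \emph{procedure} runs tests one after another, receives one member of each as an \emph{answer}, chooses the next test from the answers so far, and finally names a leaf. A run is \emph{realizable at $z$} if every answer is nearly active at $z$ in its own test.

\begin{lemma}\label{lem:compose}
Suppose that the realizable runs of a procedure have bounded length. Suppose also that, for every $z\in\cZ$ and every run realizable at $z$, the product of the costs is at most $\kappa$ and the named leaf $\lambda$ satisfies $z_e\ge-\varepsilon$ on $\pth(\lambda)$. Then there is an $\varepsilon$-selector of cost at most $\kappa$.
\end{lemma}

\begin{proof}
Consider first a test $\cF$ of cost $\kappa_1$ in which each answer $\ell$ is followed by a test $\cF_\ell$ of cost at most $\kappa_2$. Add constants so that the maxima satisfy $0\le f\le\kappa_1-1$ and $0\le f_\ell\le\kappa_2-1$. Let $\hat f$ be the maximum of the family $\{\kappa_2\ell+\ell':\ell\in\cF,\ \ell'\in\cF_\ell\}$. Then $\kappa_2f\le\hat f\le\kappa_2f+\kappa_2-1$, so this family has cost at most $\kappa_1\kappa_2$. Suppose that $\kappa_2\ell+\ell'\ge\hat f-1$ at a point. Then $\kappa_2(f-\ell)\le\ell'+1\le\kappa_2$ there, so $\ell$ is nearly active. Since $\hat f\ge\kappa_2\ell+f_\ell$, so is $\ell'$.

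Now stop the procedure, with an arbitrary leaf, as soon as its answers are realizable at no point. The tests in any run of the stopped procedure form an initial segment of the tests in a realizable run. Apply the construction above from the last test backward, starting with the trivial test $\{0\}$. The result has one member per run and cost at most $\kappa$, and a member is nearly active at $z$ only if its run is realizable at $z$.
\end{proof}

\subsection{Elementary Tests}

We use three tests, two of which are immediate.

The \emph{sign test} on $m$ variables has the members $\tau^{-1}\sum_v\sigma_vz_v$ for $\sigma\in\{\pm1\}^m$. If the answer is $\sigma$, then $\sigma_vz_v\ge-\tau$ for every $v$. Its cost is at most $\max\{2^m,m/\tau+1\}$.

The \emph{threshold test} at level $\theta\ge0$ on literals $y_1,\dots,y_m$ has the members $0$ and $(y_i-\theta)/\tau$. The answer $0$ implies that all $y_i\le\theta+\tau$, and the answer $i$ implies that $y_i\ge\theta-\tau$. Its cost is at most $\max\{m+1,1/\tau+1\}$.

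The third test finds the first approximately positive literal in a list. It assigns superadditive weights to segments of the list, so that a maximizer has few segments.

\begin{lemma}[First-index test]\label{lem:list}
For literals $y_1,\dots,y_m$ with $m\le N$, there is a test of cost $2^{O(L)}(m+1)^{O(L/\log L)}$ in which every member names an index $i\in[m+1]$. If the member is nearly active, then $y_j\le\tau$ for all $j<i$, and $y_i\ge-2\tau$ unless $i=m+1$.
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Let $p=1+\lceil\sqrt L\rceil$. For $I=\{i_1<\dots<i_r\}\subseteq[m]$, put $i_{r+1}=m+1$ and
\[
a_s=i_{s+1}-i_s,\qquad u_s=y_{i_s}+\frac{\tau a_s}{m},\qquad \ell_I=\frac1\tau\sum_{s=1}^ra_s^p\,u_s .
\]
The member $\ell_I$ names $i_1$; in particular, $\ell_\emptyset=0$ names $m+1$. Let $f=\max_I\ell_I$, so that $0\le f\le2m^p/\tau$.

Suppose that $\ell_I\ge f-1$. Adding an index $j<i_1$ to $I$ changes the value by $\tau^{-1}a^p(y_j+\tau a/m)$, where $a=i_1-j\ge1$. This change is at most $1$, so $y_j\le\tau$. Similarly, deleting $i_1$ shows that $u_1\ge-\tau$, and hence $y_{i_1}\ge-2\tau$.

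It remains to show that every active $\ell_I$ has $r=O(L/\log L)$. We may then discard all larger sets without changing $f$, which gives the stated cost. Let $\ell_I$ be active with $r\ge3$. Deleting $i_1$ shows that $u_1\ge0$. Deleting $i_{s+1}$ shows that
\[
(a_s+a_{s+1})^p\Bigl(u_s+\frac{\tau a_{s+1}}m\Bigr)\le a_s^pu_s+a_{s+1}^pu_{s+1}.
\]
Since $(a+b)^p-a^p\ge b(a+b)^{p-1}$, induction on $s$ gives
\[
u_{s+1}\ge(1+a_s/a_{s+1})^{p-1}u_s+\tau/m\qquad(1\le s<r).
\]
In particular $u_2\ge\tau/m$, while $u_r\le2$. The $q=r-2$ ratios $a_s/a_{s+1}$ with $2\le s<r$ have product at least $1/m$. The function $t\mapsto\log(1+2^t)$ is convex and increasing, so
\[
q\,m^{-1/q}\le q\log(1+m^{-1/q})\le\sum_{s=2}^{r-1}\log\Bigl(1+\frac{a_s}{a_{s+1}}\Bigr)\le\frac{\log(2m/\tau)}{p-1}=O(\sqrt L).
\]
If $m^{1/q}<L^{1/4}$, then $q=O(L^{3/4})$. Otherwise, $q\le4\log m/\log L\le4L/\log L$.
\end{proof}

\subsection{Selectors for Arbitrary Trees}

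We combine the tests so that an expensive test is run only when it leads to a much smaller subtree.

\begin{proposition}\label{prop:selector}
Every tree with $N$ leaves has an $\varepsilon$-selector of cost $2^{O(\Phi(N,\varepsilon))}$.
\end{proposition}

\begin{proof}
Let $\beta=\lceil L\rceil$. We describe a procedure that descends from the root to a leaf in phases.

\emph{One phase.} Suppose that the current subtree has $M\ge2$ leaves. Call one of its nodes \emph{wide} if each child has more than $M/\beta$ leaves in its subtree. The nodes with more than $M/\beta$ leaves form a rooted subtree with fewer than $\beta$ minimal nodes, so fewer than $\beta$ nodes are wide. Run the sign test on the wide nodes. Form a path to a leaf by following the answer at each wide node and a larger child at every other node.

An \emph{exit} is the edge not taken at a non-wide node of this path. Exits are ordered along the path, and each has at most $M/\beta$ leaves below it. An exit has \emph{class} $r\ge1$ if this number lies in $(M/\beta^{2^r},M/\beta^{2^{r-1}}]$. There are fewer than $\beta^{2^r}$ exits of class $r$, and none with $r>N$.

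We maintain a \emph{candidate}, initially the leaf at the end of the path. Stage $r=1,2,\dots$ has two steps.
\begin{enumerate}
\item[(i)] Run the first-index test on the literals of the exits of class $r$ that precede the candidate. If it names an exit, that exit becomes the candidate.
\item[(ii)] Run the threshold test at level $\theta_r=\varepsilon-3r\tau$ on the exits of class greater than $r$ that precede the candidate. If the answer is $0$, end the phase by descending through the candidate exit, or to the candidate leaf. Otherwise, go to stage $r+1$.
\end{enumerate}
Only stages $r\le N$ occur, so $\theta_r>0$.

\emph{Correctness.} Consider a run realizable at $z$ and a phase that ends in stage $r$. The candidate moves only toward the root. Hence every exit preceding the final candidate has literal at most $\tau$ if its class is at most $r$, and at most $\theta_r+\tau\le\varepsilon$ otherwise. The path edges opposite these exits therefore have literals at least $-\varepsilon$. A candidate exit has literal at least $-2\tau$, and the edges taken at wide nodes have literals at least $-\tau$. Thus $z_e\ge-\varepsilon$ on every edge traversed.

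\emph{Cost.} If $r\ge2$, stage $r-1$ found an exit that preceded the candidate of that time and has literal at least $\theta_{r-1}-\tau=\theta_r+2\tau$. This exit cannot precede the final candidate. Hence the candidate changed in stage $r$ and has class $r$. If $r=1$, either the candidate has class $1$ or the procedure ends. Apart from this last case, the phase divides the number of leaves by at least $\beta^{2^{r-1}}$. Consequently,
\[
\sum_{\text{phases}}2^{r-1}\le1+\frac{\log N}{\log\beta}.
\]
Each sign or threshold test costs $2^{O(L)}$. By Lemma~\ref{lem:list}, step (i) of stage $r'$ costs $2^{O(2^{r'}L)}$. The product of the costs in a phase that ends in stage $r$ is therefore $2^{O(2^rL)}$, and the product over the run is $2^{O(\Phi)}$. Lemma~\ref{lem:compose} completes the proof.
\end{proof}

The simulation now follows.

\begin{theorem}[Simulation]\label{thm:upper}
Suppose that $c^\top x\le\zeta$ has a branching proof with $N$ leaves and tolerance $\varepsilon$. For every $\delta\in(0,1)$, a sequence of at most $2^{O(\Phi(N,\varepsilon))}/\delta$ DD-free cuts yields a relaxation on which $c^\top x\le\zeta+\delta\Gamma$. If the tree proves infeasibility, then $2^{O(\Phi(N,\varepsilon))}$ cuts make the relaxation empty.
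\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:sweep} and~\ref{prop:selector}. For infeasibility, take $\delta=1/2$; the resulting inequality is $0\le-1/2$.
\end{proof}

Only compactness of the sets $\cS^k$ was used. The theorem therefore also holds for $S$-free cuts from the closures of the original constraint sets. In that form it covers trees that rebuild their diagrams, or use any other relaxation, at the nodes.

\subsection{Cuts from DD-Free Boxes}

Consider now an ordinary spatial tree, which repeatedly splits $[0,1]^n$ into closed boxes along coordinate hyperplanes. The next result shows that a leaf pruned by an IDD needs no tolerance assumption.

\begin{corollary}\label{cor:box}
Let $\cP\subseteq[0,1]^n$, let all interval endpoints in the IDDs be multiples of $1/m$ for a positive integer $m$, and let $\delta\in(0,1/2]$. Suppose that each of the $N\ge2$ leaf boxes $\mathcal R$ of a spatial tree either misses some $\cS^k$ or satisfies $c^\top x\le\zeta$ on $\mathcal R\cap(\cP+[-\delta,\delta]^n)$. Then $2^{O(\Phi(N,\delta/m))}$ cuts from box-maximal DD-free sets yield a relaxation on which $c^\top x\le\zeta+\delta(\|c\|_1+\Gamma)$.
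\end{corollary}

\begin{proof}
Let $M=m\lceil1/\delta\rceil$ and $\varepsilon=1/(4M)$. Put $\hat t=t$ if $t$ is a multiple of $1/M$. Otherwise, let $\hat t$ be the midpoint of the two adjacent multiples. The map $t\mapsto\hat t$ is nondecreasing. For a node $v$ that splits at $x_i=t$, set $z_v(x)=x_i-\hat t$. For a leaf box $\mathcal R=\prod_i[l_i,u_i]$, every $x\in\cP$ that satisfies the relaxed path inequalities lies in $\mathcal R'=\prod_i[\hat l_i-\varepsilon,\hat u_i+\varepsilon]$.

Suppose that $\mathcal R$ misses $\cS^k$. Every path of $\mathtt{D}^k$ then has a label that misses the corresponding $[l_i,u_i]$. The endpoints of this label are multiples of $1/M$, so it is at distance at least $2\varepsilon$ from $[\hat l_i,\hat u_i]$. Thus $\prod_i[\hat l_i-2\varepsilon,\hat u_i+2\varepsilon]$ is DD-free and contains $\mathcal R'$ in its interior. It extends to a box-maximal DD-free set by \cite[Section~5.2]{qd}.

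For any other leaf, each $x\in\cP\cap\mathcal R'$ is within $\ell_\infty$-distance $\delta$ of $\mathcal R$. Hence $c^\top x\le\zeta'$, where $\zeta'=\zeta+\delta\|c\|_1$.

The tree therefore proves $c^\top x\le\zeta'$ with tolerance $\varepsilon\ge\delta/(8m)$. If this bound does not already hold on $\cP$, apply Propositions~\ref{prop:sweep} and~\ref{prop:selector}. Each nonredundant cut removes only interior points of one of the boxes above.
\end{proof}

The complement of the interior of a box is a union of at most $2n$ halfspaces. Each cut in Corollary~\ref{cor:box} can thus be verified with at most $2n$ linear programs.

\section{Lower Bounds}\label{sec:lower}

We prove that Theorem~\ref{thm:upper} is optimal by bounding selectors from below. Section~\ref{sec:comb} treats combs, which are worst-case trees when $\varepsilon\ge1/N$. Section~\ref{sec:complete} treats complete trees, which play this role when $\varepsilon<1/N$.

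\subsection{Combs}\label{sec:comb}

We first show that a convex function with few pieces is affine on a large symmetric region. Let $\gamma_\sigma$ be the centered Gaussian measure on $\R^n$ with covariance $\sigma^2$ times the identity. If $\cK$ is symmetric and convex, then $\gamma_\sigma(\cK)$ is nonincreasing in $\sigma$.

\begin{lemma}\label{lem:gauss}
Let $\cK$ be a union of at most $T$ compact convex sets, with $\gamma_\sigma(\cK)\ge2^{-a}$, and let $a'=2(a+\log T)$. One of these sets contains a translate of a symmetric compact convex set $\cK'$ such that $\gamma_{\sigma/2}(\cK')\ge2^{-a'}$. Moreover, $\cK'\supseteq\{u\in E:\|u\|_2\le\sigma/4\}$ for a subspace $E$ of codimension at most $a'$.
\end{lemma}

\begin{proof}
One of the sets, say $\mathcal A$, has measure at least $2^{-a}/T$. Let $X$ and $Y$ be independent with law $\gamma_\sigma$. Both lie in $\mathcal A$ with probability at least $2^{-a'}$. The vectors $(X+Y)/2$ and $(X-Y)/2$ are independent, and the latter has law $\gamma_{\sigma/\sqrt2}$. Hence, for some $x$, the set $\cK'=\{u:x\pm u\in\mathcal A\}$ satisfies $\gamma_{\sigma/2}(\cK')\ge\gamma_{\sigma/\sqrt2}(\cK')\ge2^{-a'}$.

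For a subspace $E$, let $\mu(E)$ be the measure of $\cK'\cap E$ under the Gaussian on $E$ with standard deviation $\sigma/2$. Start with $E=\R^n$. If $\cK'$ does not contain the stated ball of $E$, separation and symmetry give a unit vector $v\in E$ with $|v^\top u|\le\sigma/4$ on $\cK'\cap E$. This slab has measure at most $1/\sqrt{2\pi}<1/2$. Marginals of log-concave functions are log-concave \cite{prekopa}. The Gaussian measures of the sections of $\cK'\cap E$ orthogonal to $v$ therefore form an even log-concave function, which is largest at the central section. Thus $\mu(E\cap v^\perp)\ge2\mu(E)$. Replace $E$ by $E\cap v^\perp$ and repeat. Since $\mu\le1$, this happens at most $a'$ times.
\end{proof}

The next proof repeatedly restricts a selector to a smaller region. Each restriction shortens the comb by a polylogarithmic factor, but divides the number of active members by $n^{1/4}$.

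\begin{proposition}\label{prop:comb}
For large $n$, every $\frac1{16}$-selector for the comb of length $n$ has size or range at least $n^{\Omega(\log n/\log\log n)}$.
\end{proposition}

\begin{proof}
We may assume that the size $T$ and the range $R$ are at most $n^{\log n}$. We use one consequence of \eqref{eq:sel}. For $p,z\in\cZ$ and $i\in[n]$,
\begin{equation}\label{eq:kink}
\ell\text{ is active at }p,\quad p_1,\dots,p_i\le-\tfrac18,\quad z_i\ge\tfrac18\quad\Longrightarrow\quad f(z)-\ell(z)>1 .
\end{equation}
Indeed, $\lambda(\ell)$ is none of the leaves $1,\dots,i$, so its path contains the literal $-z_i$.

\emph{Parameters.} Let
\[
k=\lceil\log^4n\rceil,\quad h=\Bigl\lfloor\frac{\log n}{100\log k}\Bigr\rfloor,\quad D=\lceil\sqrt n\rceil,\quad\theta=\frac1{5h},\quad\eta=\frac\theta4,
\]
and, for $0\le j\le h$, let
\[
\sigma_j=k^{-2j-1},\quad a_j=4^j\log^2n,\quad b_j=k^{2(h-j)},\quad\rho_j=\tfrac58(1-\theta)^j\ge\tfrac12 .
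\]
We have $k^h\le n^{0.01}$, and for large $n$,
\begin{equation}\label{eq:par}
a_h\le D,\qquad 4hkD\le\frac{n}{(2k)^h},\qquad\Bigl(\frac{8b_j}{\sigma_j}\Bigr)^2\le n^{1/4},\qquad(1+\eta)^{k-1}>2R .
\end{equation}
For a subspace $F$ and $I\subseteq[n]$, write
\[
\cU(F,I,b,\rho)=\{u\in F:\ \operatorname{supp}(u)\subseteq I,\ \|u\|_2\le b,\ \|u\|_\infty\le\rho\}.
\]

\emph{Invariant.} For $j=0,\dots,h$, we construct a point $p$, a symmetric compact convex set $\cK$, an interval $I\subseteq[n]$ and a subspace $F$ with the following properties.
\begin{enumerate}
\item[(a)] $\gamma_{\sigma_j}(\cK)\ge2^{-a_j}$, $\ |I|\ge n/(2k)^j$, and $F$ has codimension at most $2jkD$.
\item[(b)] Every $z\in p+\cK$ has $z_i\in[-\frac38,-\frac18]$ for all $i\le\max I$.
\item[(c)] The set $\cX_j=p+\cK+\cU(F,I,b_j,\rho_j)$ lies in $\cZ$, and at most $Tn^{-j/4}$ members are active somewhere on it.
\end{enumerate}
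For $j=h$, property (c) gives $T\ge n^{h/4}$, as required. For $j=0$, take $p=(-\frac14,\dots,-\frac14)$, $\cK=[-\frac18,\frac18]^n$, $I=[n]$ and $F=\R^n$. Here $\gamma_{\sigma_0}(\cK)\ge1-2ne^{-k^2/128}\ge1/2$. Now suppose that the invariant holds for some $j<h$.

\emph{Step 1: a flat region.} Cover $p+\cK$ by the regions on which the individual members are active, and apply Lemma~\ref{lem:gauss}. We obtain a member $\ell_0$ that is active throughout a set $p'+\cK'\subseteq p+\cK$, where $\gamma_{\sigma_j/2}(\cK')\ge2^{-a_{j+1}}$. The set $\cK'$ contains the ball of radius $\sigma_j/4$ in a subspace $E$ of codimension at most $D$.

The convex function $g=f-\ell_0$ is nonnegative and vanishes on $p'+\cK'$. The set $p'+\cK'+\cU(F,I,b_j,\rho_j)\subseteq\cX_j$ is symmetric about $p'$. On this set $g\le2R$, because
\[
g(p'+x)+g(p'-x)=f(p'+x)+f(p'-x)-2f(p').
\]

\emph{Step 2: a block on which $g$ grows slowly.} Split $I$ into consecutive intervals $I_1,\dots,I_k$, numbered from right to left, each of size at least $|I|/(2k)$. For $t\in[k]$ and a subspace $G\subseteq F$, define
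\[
\cY_t(G)=p'+\tfrac{t}{2k}\cK'+\cU\bigl(G,\ I_1\cup\dots\cup I_t,\ tb_j/k,\ \rho_j\bigr),\qquad W_t=\inf_G\ \max_{\cY_t(G)}g,
\]
where the infimum is over all $G$ of codimension at most $2(k-t)D$ in $F$.

We claim that $W_t\ge1$. By (a) and \eqref{eq:par}, the vectors of $G$ supported on $I_1$ form a space of dimension at least $|I_1|/2$. The orthogonal projection onto this space has a diagonal entry of at least $1/2$. The corresponding column $q$ satisfies $\|q\|_\infty\ge1/2$ and $\|q\|_2\le1$. For a suitable sign, $u=\pm q/(2\|q\|_\infty)$ has a coordinate equal to $1/2$, with $\|u\|_\infty\le\rho_j$ and $\|u\|_2\le1\le b_j/k$. Thus $p'+u\in\cY_t(G)$, and (b) and \eqref{eq:kink} give $g(p'+u)>1$.

Since $W_1\ge1$ and $W_k\le2R$, \eqref{eq:par} yields an index $t<k$ with $W_{t+1}<(1+\eta)W_t$. Write $W=W_t$, and fix $G$ of codimension at most $2(k-t-1)D$ in $F$ such that
\begin{equation}\label{eq:slow}
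g\le(1+\eta)W\quad\text{on }\cY_{t+1}(G).
\end{equation}

\emph{Step 3: many near-maximizers.} For $r=1,\dots,D$ in turn, we choose a point $p_r=p'+y_r+u_r$ with $g(p_r)\ge W$ in the set $\cY_t(G\cap E\cap\{u_1,\dots,u_{r-1}\}^\perp)$. Here $y_r\in\frac t{2k}\cK'$ and $u_r$ are the two summands in the definition of that set. The choice is possible because the subspace has codimension at most $2(k-t)D$ in $F$. Let
\[
\cV=\tfrac1{2k}\cK'+\cU(G,I_{t+1},b_j/k,\rho_j).
\]
This set is symmetric and convex. Since $u_r$ vanishes on $I_{t+1}$, we have $p_r+\cV\subseteq\cY_{t+1}(G)\subseteq\cX_j$.

Suppose that a member $\ell$ is active at $p_r+(1-\theta)v$ for some $v\in\cV$, and put $\tilde\ell=\ell-\ell_0\le g$. By convexity of $g$ and two uses of \eqref{eq:slow},
\[
(1-\eta)W\le2g(p_r)-g\bigl(p_r-(1-\theta)v\bigr)\le\tilde\ell\bigl(p_r+(1-\theta)v\bigr)\le\theta\,\tilde\ell(p_r)+(1-\theta)(1+\eta)W .
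\]
As $\theta=4\eta$, it follows that $\tilde\ell(p_r)>0$.

\emph{Step 4: counting.} Suppose that $\tilde\ell(p_r)>0$ for $s\ge n^{1/4}$ indices $r$. The average of the corresponding $y_r$ lies in $\frac12\cK'$. The $u_r$ are orthogonal vectors in $E$, so their average has norm at most $b_j/\sqrt s\le\sigma_j/8$ and also lies in $\frac12\cK'$. The average of these $p_r$ thus lies in $p'+\cK'$, where $\tilde\ell\le g=0$. This is a contradiction.

Each member is therefore active somewhere on fewer than $n^{1/4}$ of the $D$ sets $p_r+(1-\theta)\cV$. By (c), there is an $r$ for which at most $Tn^{-(j+1)/4}$ members are active somewhere on this set.

Take $(p_r,\ \frac1{4k}\cK',\ I_{t+1},\ G)$ as the data for $j+1$. Property (a) holds because $4k\sigma_{j+1}\le\sigma_j/2$, and by the choice of $I_{t+1}$ and $G$. Property (b) holds because $p_r+\frac1{4k}\cK'\subseteq p'+\cK'+u_r$ and $u_r$ is supported to the right of $I_{t+1}$. Property (c) holds because $\cX_{j+1}\subseteq p_r+(1-\theta)\cV$.
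\end{proof}

\subsection{Complete Trees}\label{sec:complete}

For a selector of size $T$, we show that every $O(\log\log T)$ levels of a complete tree multiply the range by nearly the inverse of the tolerance.

\begin{proposition}\label{prop:complete}
Let $M=2^q\ge8\ln(2T)$ with $q$ a positive integer, and let $4M\eta\le1$. Every $\eta$-selector of size at most $T$ for the complete tree of depth $1+qh$ has range at least $\Delta_h=(8\eta)^{-1}(4M\eta)^{-h}$.
\end{proposition}

\begin{proof}
We prove a statement that allows auxiliary variables. Let $\cQ$ be a compact convex set, and let $\pi:\cQ\to\R^V$ be an affine map whose image contains at least $7/8$ of the points of $\{\pm1\}^V$. Consider at most $T$ affine functions on $\cQ$, with attached leaves and maximum $f$. Assume that $\pi(\xi)_e\ge-\eta$ on $\pth(\lambda(\ell))$ whenever $\ell$ is nearly active at $\xi\in\cQ$. We show by induction on $h$ that $\Delta=\max_\cQ f-\min_\cQ f$ is at least $\Delta_h$. Put $\theta=2\eta\le1/2$.

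\emph{Base case ($h=0$).} There is one variable, and $\pi(\cQ)$ contains $\pm1$. Restrict to a segment of $\cQ$ that $\pi$ identifies with $[-1,1]$. Let $\ell_+$ and $\ell_-$ be active at $\theta$ and $-\theta$, respectively. Neither is nearly active at the other point, so the slope of $\ell_+$ exceeds that of $\ell_-$ by more than $1/\theta$. By symmetry, we may assume that $\ell_+$ has slope at least $1/(2\theta)$. Then $f(1)-f(\theta)\ge1/(4\theta)=\Delta_0$.

\emph{Inductive step.} Write the variables as $(w,x)$. The vector $w$ holds the $m=M-1$ variables of the top $q$ levels, and $x=(x^1,\dots,x^M)$ holds those of the $M$ subtrees below. By Markov's inequality, at least half of the sign vectors $x$ have $(w,x)\in\pi(\cQ)$ for more than $3/4$ of the sign vectors $w$. Fix such an $x$, a top node $v$ and a sign $\sigma$. More than half of the sign vectors $w$ with $w_v=\sigma$ occur, so some $w$ occurs together with the vector obtained by negating its other coordinates. By convexity, $(\sigma\mathbf e_v,x)\in\pi(\cQ)$, where $\mathbf e_v$ is the unit vector.

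Let $\cQ'$ be the set of tuples $(\xi_{v,\sigma})\in\cQ^{2m}$ such that $\pi(\xi_{v,\sigma})=(\sigma\mathbf e_v,x)$ for a common $x$. It is compact and convex, $x$ is an affine function on it, and at least half of the sign vectors occur as values of $x$. For $i\in[M]$, define the affine maps
\[
\bar\xi=\frac1{2m}\sum_{v,\sigma}\xi_{v,\sigma},\qquad d_i=\frac1{2m}\sum_{(v,\sigma)\in H_i}(\xi_{v,\sigma}-\xi_{v,-\sigma}),\qquad\xi_i=\bar\xi+m\theta\,d_i,
\]
where $H_i$ consists of the pairs $(v,\sigma)$ for which $\sigma w_v$ is a literal on the path to subtree $i$. Both $\bar\xi+d_i$ and $\bar\xi-d_i$ are convex combinations of the $\xi_{v,\sigma}$, and $m\theta\le1$. Hence $\xi_i\in\cQ$, and convexity of $f$ gives
\begin{equation}\label{eq:lip}
|f(\xi_i)-f(\bar\xi)|\le m\theta\Delta .
\end{equation}
The point $\pi(\xi_i)$ has lower part $x$, and its literals on the path to subtree $i$ equal $\theta>\eta$. The leaf of any member that is nearly active at $\xi_i$ therefore lies in subtree $i$.

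By the pigeonhole principle, there is a member $\ell_0$ such that at least a $1/(2T)$ fraction of the sign vectors occur as values of $x$ on the compact convex set
\[
\cQ''=\{(\xi_{v,\sigma})\in\cQ':\ \ell_0\text{ is active at }\bar\xi\}.
\]
A set is contained in the product of its projections. Hence, for some $i$, the fraction of sign vectors that occur as values of $x^i$ on $\cQ''$ is at least $(2T)^{-1/M}\ge1-\ln(2T)/M\ge7/8$.

The functions $\ell(\xi_i)-\ell_0(\bar\xi)$ on $\cQ''$, together with the map $x^i$, now satisfy the hypothesis for subtree $i$. Members whose leaves lie elsewhere are never nearly active and may be given any leaf. The maximum of these functions is $f(\xi_i)-f(\bar\xi)$. By \eqref{eq:lip} and induction, $\Delta_{h-1}\le2m\theta\Delta\le4M\eta\Delta$.
\end{proof}

\subsection{Optimality of the Simulation}

Together, the two propositions cover every tree size and every small tolerance.

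\begin{theorem}[Optimality]\label{thm:lower}
For every $N\ge4$ and $\varepsilon\in(0,1/256]$, there is an infeasible instance with fewer than $N$ continuous variables and at most $N$ reverse convex constraints, each represented exactly by an IDD of width at most two, such that
\begin{enumerate}
\item[(i)] branching on variables proves infeasibility with at most $N$ leaves and tolerance $\varepsilon$;
\item[(ii)] every sequence of single-constraint cuts that makes the relaxation empty has length $2^{\Omega(\Phi(N,\varepsilon))}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use $\mathcal I(\cT,\varepsilon)$ for a tree $\cT$ with at most $N/2$ leaves, so that (i) holds. Let $T$ be the length of a sequence as in (ii). By Proposition~\ref{prop:converse}, $\cT$ has a $16\varepsilon$-selector of size at most $T$ and range at most $6T$.

Suppose first that $\varepsilon\ge1/N$ and $N$ is large. Then $\Phi=\Theta(\log^2N/\log\log N)$. Let $\cT$ be the comb of length $\lfloor N/2\rfloor-1$. Since $16\varepsilon\le1/16$, Proposition~\ref{prop:comb} gives $T\ge2^{\Omega(\Phi)}$.

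Suppose next that $\varepsilon<1/N$ and $\varepsilon$ is small. Then $\log(1/\varepsilon)\ge L/2$. Let $M=2^q\in[8L^2,16L^2)$ and $h=\lfloor(\log N-2)/q\rfloor$, and let $\cT$ be the complete tree of depth $1+qh$. Since $\Phi\le2L^2$, we may assume that $T\le2^{L^2}$, and then $M\ge8\ln(2T)$. With $\eta=16\varepsilon$, we have $4M\eta\le\sqrt\varepsilon$ and $48\eta\le\sqrt\varepsilon$ for small $\varepsilon$. Proposition~\ref{prop:complete} gives $T\ge\varepsilon^{-(1+h)/2}$. This is $2^{\Omega(\Phi)}$ because $1+h\ge\max\{1,(\log N-2)/q\}$ and $q=O(\log L)$.

In the remaining cases, $N$ and $1/\varepsilon$ are bounded by absolute constants, and so is $\Phi$. Let $\cT$ have two leaves. Every $\cS^\lambda$ is nonempty, so $T\ge2$, which suffices.
\end{proof}

If $m=1/\varepsilon$ is an even integer, these instances satisfy the hypotheses of Corollary~\ref{cor:box} with $\delta=1/2$ after rescaling to the unit cube. That corollary is therefore also optimal for proving infeasibility, already with $m=256$.

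\begin{remark}[Joint diagrams]
Theorem~\ref{thm:upper} has no analogue in which the tree is replaced by the joint diagram of the constraints. For $k\in\{0,1\}$, let $\cS^k$ be the set of $(x,x')\in\{0,1\}^{2n}$ with $x^\top x'\equiv k\pmod2$. Each set has an IDD of width at most four, and their product, of width at most sixteen, shows that the intersection is empty. In a sequence of single-constraint cuts that empties $[0,1]^{2n}$, the first cut violated by a 0/1 point determines its parity. The sequence is thus a linear decision list for the inner product modulo two. Every such list has length $2^{\Omega(n)}$ by a theorem of Tur\'an and Vatan \cite{tv}; see also \cite{cmms}.
\end{remark}

\section{Conclusion}\label{sec:conc}

We determined, up to a constant factor in the exponent, the worst-case number of cuts needed to replace a spatial B\&B tree. At a fixed small tolerance, a tree with $N$ leaves can always be replaced by $N^{O(\log N/\log\log N)}$ DD-free cuts, and no choice of forbidden regions for the individual constraints improves this order of growth.

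The simulation concerns the existence of short proofs. Its cuts use the whole current relaxation, as in the closures of \cite{qd}. They need not come from a single basis cone or separate the current optimal vertex, and we do not know whether the bound survives these restrictions. The lower bound does apply to such restricted algorithms. It does not cover extended formulations or cuts that combine several nonlinear constraints at once.

\begin{thebibliography}{99}\small

\bibitem{balas71} Balas E (1971) Intersection cuts---a new type of cutting planes for integer programming. \emph{Oper. Res.} 19(1):19--39.

\bibitem{bcdj} Basu A, Conforti M, Di Summa M, Jiang H (2023) Complexity of branch-and-bound and cutting planes in mixed-integer optimization. \emph{Math. Program.} 198:787--810. arXiv:2003.05023.

\bibitem{beigel} Beigel R (1994) Perceptrons, PP, and the polynomial hierarchy. \emph{Comput. Complexity} 4:339--349.

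\bibitem{bn} Bhardwaj A, Narayanan V (2026) A polynomial bound on split rank. arXiv:2611.16231.

\bibitem{bcm} Bienstock D, Chen C, Mu\~noz G (2020) Outer-product-free sets for polynomial optimization and oracle-based cuts. \emph{Math. Program.} 183:105--148.

\bibitem{cmms} Chattopadhyay A, Mahajan M, Mande N, Saurabh N (2019) Lower bounds for linear decision lists. arXiv:1901.05911.

\bibitem{dt} Dadush D, Tiwari S (2020) On the complexity of branching proofs. \emph{Proc. 35th Computational Complexity Conference}. arXiv:2006.04124.

\bibitem{dash} Dash S (2005) Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. \emph{Math. Oper. Res.} 30(3):678--700.

\bibitem{fgi} Fleming N, G\"o\"os M, Impagliazzo R, Pitassi T, Robere R, Tan LY, Wigderson A (2026) On the power and limitations of branch and cut. \emph{Theory Comput.} 22(2):1--38.

\bibitem{ks} Klivans AR, Servedio RA (2006) Toward attribute efficient learning of decision lists and parities. \emph{J. Mach. Learn. Res.} 7:587--602.

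\bibitem{om} Owen JH, Mehrotra S (2001) A disjunctive cutting plane procedure for general mixed-integer linear programs. \emph{Math. Program.} 89:437--448.

\bibitem{prekopa} Pr\'ekopa A (1973) On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34:335--343.

\bibitem{qd} Qiu J, Davarnia D (2026) Intersection cuts for mixed-integer nonlinear programs via decision-diagram-free sets. arXiv:2611.19197.

\bibitem{st} Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26(3):362--391.

\bibitem{tv} Tur\'an G, Vatan F (1997) Linear decision lists and partitioning algorithms for the construction of neural networks. \emph{Foundations of Computational Mathematics} (Springer), 414--423.

\bibitem{tuy} Tuy H (1964) Concave programming under linear constraints. \emph{Soviet Math. Dokl.} 5:1437--1440.

\end{thebibliography}
\end{document}
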